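# DEPTH COMPARISON: A SHORT PROOF OF IDENTIFICATION IN INSTRUMENTAL-VARIABLE CAUSAL REPRESENTATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the identification theorem of IV-CRL (Anonymous, 2026) for linear latent DAGs with unknown instrument targets and sparse cross-loadings. The original proof establishes the correctness of a batch-peeling algorithm under three conditions, P1–P3. We prove the same theorem, under the same hypotheses, without an algorithm. One chain of inequalities shows that P1 determines the reverse depth of every latent node. With the depths fixed, P2 and P3 specify the child sets and coefficients directly. The proof also separates the conclusions: P1 identifies a causal order, and P1–P2 identify the DAG even when its coefficients are ambiguous.

## 1 INTRODUCTION

Causal representation learning asks when measurements determine a set of latent variables and the causal graph among them. Anonymous (2026), hereafter IV-CRL, answers this question for the model

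$$Z = BZ + \Gamma W + \varepsilon, \qquad X = LZ + \eta. \tag{1}$$

The measurements $X\in\mathbb R^p$ and instruments $W\in\mathbb R^K$ are observed, $Z\in\mathbb R^d$ is latent, and $B$ is acyclic. Their main result, Theorem 3, states that $P(X,W)$ determines the representation up to relabeling and rescaling, within a class defined by assumptions (A1)–(A5) and conditions P1–P3.

Regressing $X$ on $W$ reveals the columns of the total-effect matrix $M=L(I-B)^{-1}$ up to order and scale. The substance of the theorem is that $M$ then determines $B$. To show this, IV-CRL introduces a seven-step procedure that resolves nodes in batches and can stop in two kinds of failure. An induction over its rounds tracks the resolved set, distinguishes the nodes that must wait from those that must be resolved, and uses all of P1–P3 in the inductive step. Identification follows because the procedure is deterministic.

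We compare two candidate representations directly. Conditions P1–P3 are stated relative to the unknown graph, so the two candidates might appear to be solving different minimization problems. However, the problem in P2 depends on the graph only through its reverse depths. It is therefore enough to show that the depths agree, and this follows from P1 alone.

The contributions are:

- **A direct proof.** A single integer inequality (Lemma 2) replaces the procedure and its correctness proof. Its induction has no case distinction and involves neither P2 nor P3.
- **Identification in stages.** Theorem 3 contains the IV-CRL theorem and also says what is identified under P1 alone and under P1–P2. In those settings, peeling may stop without an answer.

The note is self-contained. It also includes a condensed proof of the exact characterization of peeling (Theorem 2 of IV-CRL), which our identification proof does not use.

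## 2 PROBLEM SETUP

Write $[d]=\{1,\dots,d\}$ and let $\|\cdot\|_0$ count nonzero entries. The children of node $j$ are $\mathrm{ch}(j)=\{k:B_{kj}\ne0\}$, with coefficient vector $b_j=B_{\mathrm{ch}(j),j}$. The columns of $M$ and $L$ are $m_j$ and $\ell_j$, and $M_T$ collects the columns of $M$ indexed by $T$. Fix integers $s$ and $q$. A *representation* is a model (1) satisfying the assumptions of IV-CRL:

- (A1) *Rank:* $L$ has rank $d$ and $\mathrm{Cov}(W)$ is invertible.
- (A2) *Exogeneity:* $\varepsilon$ and $\eta$ are uncorrelated with $W$.
- (A3) *Coverage:* $\Gamma$ has no zero row.
- (A4) *Single targets:* column $k$ of $\Gamma$ is either zero or has one nonzero entry $\gamma_k$, in row $t(k)$.
- (A5) *Sparsity:* $\|\ell_j\|_0\le s<p$ and $|\mathrm{ch}(j)|\le q<d$ for all $j$.

Say that $T\subseteq[d]$ *fits* $j$ if $|T|\le q$ and $\|m_j-M_T\beta\|_0\le s$ for some coefficient vector $\beta$. **Whether $T$ fits $j$, and with which coefficients, depends only on $M$.** Column $j$ of $L=M(I-B)$ reads

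$$\ell_j=m_j-M_{\mathrm{ch}(j)}b_j, \tag{2}$$

so by (A5), $\mathrm{ch}(j)$ always fits $j$ with coefficients $b_j$.

The *reverse depth* $h(j)$ is the length of a longest directed path starting at $j$. Equivalently,

$$h(j)=a(\mathrm{ch}(j)),\qquad\text{where}\quad a(T)=\max_{k\in T}\,\bigl(1+h(k)\bigr),\quad a(\varnothing)=0. \tag{3}$$

The three conditions of IV-CRL follow, with P1 written in contrapositive form. Each is required at every node $j$.

- **P1.** Every $T$ that fits $j$ has $h(j)\le a(T)$.
- **P2.** The set $\mathrm{ch}(j)$ is the only member of least size in $\mathcal F_j=\{T: T\text{ fits }j,\ a(T)\le h(j)\}$.
- **P3.** The only coefficient vector with which $\mathrm{ch}(j)$ fits $j$ is $b_j$.

The class $\mathcal C_{s,q}$ consists of the representations satisfying all three.

*Relabeling and rescaling* means replacing $Z$ by $D^{-1}P^{\mathsf T}Z$, where $P$ is a permutation matrix and $D$ is invertible and diagonal. Its effect is

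$$(B,L,M,\Gamma)\mapsto(D^{-1}P^{\mathsf T}BPD,\ LPD,\ MPD,\ D^{-1}P^{\mathsf T}\Gamma). \tag{4}$$

It preserves (A1)–(A5) and each of P1–P3 (Appendix A.1). Primes denote the objects of a second representation.

## 3 IDENTIFICATION

### 3.1 Instruments align the total effects

The first step is the same as in IV-CRL.

**Proposition 1 (Alignment).** *Two representations with the same $P(X,W)$ have the same latent dimension and the same partition of instruments by target. After relabeling and rescaling the second, $M=M'$ and $\Gamma=\Gamma'$.*

The reason is that the nonzero columns of the regression matrix of $X$ on $W$ span exactly the lines $\mathbb Rm_1,\dots,\mathbb Rm_d$. Appendix A.1 gives the details.

### 3.2 Depth comparison identifies the representation

Among the representations with a given $M$, one that satisfies P1 is shallowest at every node.

**Lemma 2 (Depth comparison).** *If two representations have $M=M'$ and the first satisfies P1, then $h(j)\le h'(j)$ for all $j$.*

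*Proof.* Use strong induction on $h'(j)$. The set $T=\mathrm{ch}'(j)$ fits $j$ by (2) for the second representation. Its members, if any, have smaller $h'$ than $j$, so $h\le h'$ on $T$. By P1, the inductive hypothesis and (3), in that order,

$$h(j)\ \le\ a(T)\ \le\ a'(T)\ =\ h'(j). \qquad\square$$

**Theorem 3 (Identification of the causal representation).** *Take two representations with the same $P(X,W)$. They share the latent dimension and the instrument partition. Once they are aligned as in Proposition 1:*

1. *if both satisfy P1, then $h=h'$;*
2. *if both satisfy P1–P2, then their DAGs coincide;*
3. *if both satisfy P1–P3, then $B=B'$ and $L=L'$.*

*In particular, within $\mathcal C_{s,q}$ the law $P(X,W)$ determines the dimension, instrument partition, DAG, coefficients and loadings up to (4).*

*Proof.* Proposition 1 gives the dimension, the partition and $M=M'$. Applying Lemma 2 in both directions gives $h=h'$. Hence $\mathcal F_j=\mathcal F'_j$, and P2 makes both $\mathrm{ch}(j)$ and $\mathrm{ch}'(j)$ the unique smallest member of this family. This common set fits $j$ with both $b_j$ and $b'_j$, so P3 gives $b_j=b'_j$. Thus $B=B'$ and $L=M(I-B)=L'$. $\square$

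The last assertion of the theorem is Theorem 3 of IV-CRL. Part 1 already identifies a causal order, since $h$ decreases strictly along every edge.

### 3.3 Batch peeling as a means of computation

Peeling remains a way to compute the representation that Theorem 3 identifies. The population procedure of IV-CRL starts with $R=\varnothing$ and repeats the following round.

> Each $j\notin R$ examines the subsets of $R$ that fit it. If there are none, $j$ waits. If there is a unique one of least size and its coefficient vector is unique, that pair is stored for $j$. Otherwise the procedure aborts. At the end of the round, the nodes with newly stored pairs join $R$.

The procedure fails if a round stores nothing. When $R=[d]$, it returns the matrix $\widehat B$ of stored coefficients together with $M(I-\widehat B)$.

**Theorem 4 (Exact characterization; Theorem 2 of IV-CRL).** *Given the matrix $M$ of a representation and the bounds $s,q$, peeling returns $(B,L)$ if and only if P1–P3 hold.*

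Appendix A.2 proves this by condensing the original argument.

### 3.4 Worked example: the shallowest representation need not be the sparsest

One might hope to prove Theorem 3 by showing that a member of $\mathcal C_{s,q}$ minimizes the number of edges or of nonzero loadings. Both statements are false. Take $d=4$, $p=6$, $s=q=2$ and

$$M^{\mathsf T}=\begin{pmatrix}1&1&0&0&0&0\\0&0&1&1&0&0\\1&1&1&1&1&1\\1&1&1&1&1&2\end{pmatrix}.$$

Consider three graphs in which nodes 1 and 2 are sinks and all edge weights equal one. In each case set $L=M(I-B)$, and let $e_i$ denote the $i$th coordinate vector.

| Graph | $\mathrm{ch}(3)$ | $\mathrm{ch}(4)$ | $\ell_3$ | $\ell_4$ | $h$ | Edges | $\lVert L\rVert_0$ |
|---|---|---|---|---|---|---|---|
| $G_0$ | $\{1,2\}$ | $\{1,2\}$ | $e_5+e_6$ | $e_5+2e_6$ | $(0,0,1,1)$ | 4 | 8 |
| $G_1$ | $\{1,2\}$ | $\{3\}$ | $e_5+e_6$ | $e_6$ | $(0,0,1,2)$ | 3 | 7 |
| $G_2$ | $\{4\}$ | $\{1,2\}$ | $-e_6$ | $e_5+2e_6$ | $(0,0,2,1)$ | 3 | 7 |

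Appendix A.3 checks that the three models can generate the same $P(X,W)$, that all satisfy P2 and P3, and that only $G_0$ satisfies P1. The identified representation is thus $G_0$. It is the shallowest of the three, as Lemma 2 requires, although it has the most edges and the most nonzero loadings.

## 4 RELATED WORK

**Instrumental-variable causal representation learning.** The model, conditions P1–P3, Proposition 1, Theorem 4 and the identification statement for $\mathcal C_{s,q}$ are due to Anonymous (2026). Ni (2026) gives an algorithm-free identification argument for the same structural equations under a different hypothesis: any combination of two or more loading columns has larger support than each column involved. In that setting $B$ uniquely minimizes $\|M(I-H)\|_0$ over acyclic $H$. Section 3.4 exhibits a member of $\mathcal C_{s,q}$ that does not minimize this count, so that result does not cover the theorem proved here.

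**Topological layers.** The level sets of $h$ are the layers that Zhao et al. (2021) reconstruct from the sinks upward for observed linear non-Gaussian DAGs. Gao et al. (2020) use the analogous layers measured from the sources. These works exploit the uniqueness of a DAG's layering, and we share their strategy of identifying layers before edges.

**Shortest hyperpaths.** In view of (2) and (3), P1 is equivalent to

$$h(j)=\min_{T\text{ fits }j}\ \max_{k\in T}\,\bigl(1+h(k)\bigr),$$

with the empty maximum equal to zero. This is a Bellman equation of the kind studied in Knuth's (1977) generalization of Dijkstra's algorithm and in work on optimal hyperpaths (Gallo et al., 1993; Ramalingam & Reps, 1996). Lemma 2 adapts the standard argument that labels satisfying the Bellman inequalities bound the cost of every path from below. That technique is classical. What we add is the observation that P1 has this form and that identification reduces to it.

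## 5 DISCUSSION

The three conditions have separate roles: P1 fixes the depths, P2 the edges and P3 the weights. Only the first requires an induction. None can be deleted from part 3 of Theorem 3, as the examples in Appendix A.3 show. The results concern population identification and give no finite-sample guarantee. Lemma 2 does suggest that a causal order could be estimated separately from the graph, since it needs only to know which sets fit and makes no use of their uniqueness.

## REFERENCES

Anonymous. IV-CRL: Instrumental variable approach for causal representation learning. Manuscript under review at ICLR 2027, 2026.

Giorgio Gallo, Giustino Longo, Stefano Pallottino, and Sang Nguyen. Directed hypergraphs and applications. *Discrete Applied Mathematics*, 42:177–201, 1993.

Ming Gao, Yi Ding, and Bryon Aragam. A polynomial-time algorithm for learning nonparametric causal graphs. *arXiv preprint arXiv:2006.11970*, 2020.

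Donald E. Knuth. A generalization of Dijkstra's algorithm. *Information Processing Letters*, 6(1):1–5, 1977.

Yang Ni. IV-CRL: Instrumental-variable causal representation learning with correlated disturbances. *arXiv preprint arXiv:2612.16087*, 2026.

G. Ramalingam and Thomas Reps. An incremental algorithm for a generalization of the shortest-path problem. *Journal of Algorithms*, 21(2):267–305, 1996.

Ruixuan Zhao, Xin He, and Junhui Wang. Learning linear non-Gaussian directed acyclic graph with diverging number of nodes. *arXiv preprint arXiv:2111.00740*, 2021.

## A PROOFS AND EXAMPLES

### A.1 Alignment and change of coordinates

*Proof of Proposition 1.* From (1), $X=M\Gamma W+M\varepsilon+\eta$. By (A1) and (A2),

$$\Theta:=\mathrm{Cov}(X,W)\,\mathrm{Cov}(W)^{-1}=M\Gamma,$$

and $\Theta$ is determined by $P(X,W)$. By (A4), column $k$ of $\Theta$ is zero if instrument $k$ has no target and is $\gamma_km_{t(k)}$ otherwise. The columns of $M$ are independent by (A1), so they span $d$ distinct lines. By (A3), each of these lines contains a nonzero column of $\Theta$.

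Thus $\Theta$ determines the lines, their number, and the instruments belonging to each. In particular, $M=M'PD$ for some $P$ and $D$ as in (4). Applying (4) to the second representation gives $M=M'$. Then $M\Gamma=\Theta=M\Gamma'$ forces $\Gamma=\Gamma'$. $\square$

*Invariance under (4).* A permutation only renames the nodes. A rescaling preserves ranks, exogeneity and the zero patterns of $B$, $L$ and $\Gamma$, and hence (A1)–(A5) and $h$. For $\tilde\beta=D_{jj}D_{TT}^{-1}\beta$,

$$(MD)_{\cdot j}-(MD)_T\,\tilde\beta=D_{jj}\,(m_j-M_T\beta).$$

So the same sets fit $j$ before and after rescaling, and their coefficient vectors correspond bijectively, with $b_j$ sent to its rescaled version. Each of P1–P3 is therefore preserved.

### A.2 Proof of the peeling characterization

*Proof of Theorem 4.* Put $H_r=\{k:h(k)<r\}$, so that $T\subseteq H_r$ if and only if $a(T)\le r$. Then P1 says that $j$ waits in a round started from $H_r$ whenever $r<h(j)$. Likewise, P2 and P3 together say that a round started from $H_{h(j)}$ stores $(\mathrm{ch}(j),b_j)$ for $j$. Hence P1–P3 are equivalent to the following statement.

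> $(\ast)$ For $0\le r\le\max h$, a round started from $H_r$ stores the true pair at each node of depth $r$ and leaves all deeper nodes waiting.

Every depth from $0$ to $\max h$ occurs. So under $(\ast)$, the run passes through $H_0=\varnothing,H_1,\dots,[d]$ with no empty batch and returns $(B,L)$.

Conversely, suppose the run returns $(B,L)$, and number its rounds from zero. A stored vector has no zero entry, because its set has least size. The pair stored for $j$ is therefore $(\mathrm{ch}(j),b_j)$. It is stored in the first round that starts with $\mathrm{ch}(j)\subseteq R$: the set is unavailable earlier, and $j$ cannot wait once a fitting set is available. The round numbers thus obey the recursion (3) that defines $h$. So round $r$ starts from $H_r$, and $(\ast)$ holds. $\square$

### A.3 Each condition is needed

In each example, $M$ has full column rank. Take $\Gamma=I$ and independent standard Gaussian $W,\varepsilon,\eta$. Then $X=M(W+\varepsilon)+\eta$, so representations sharing $M$ share $P(X,W)$. Distinct ones are inequivalent under (4), because $MPD=M$ forces $PD=I$.

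**Without P1.** Consider Section 3.4. Sinks satisfy all three conditions trivially. For $j\in\{3,4\}$, subtracting a combination of $m_1$ and $m_2$ from $m_j$ leaves its last two coordinates nonzero. A two-sparse residual must therefore vanish in the first four. So $\{1,2\}$ fits $j$ only with coefficients $(1,1)$, and no proper subset of it fits. This verifies P1–P3 at every node of depth one, and hence for all of $G_0$.

In $G_1$, the sets in $\mathcal F_4$ are subsets of $\{1,2,3\}$, and the only one of size at most one is $\{3\}$. The first five coordinates of $m_4-\beta m_3$ equal $1-\beta$, which forces $\beta=1$. Thus P2 and P3 hold. P1 fails because $\{1,2\}$ fits node 4 and $a(\{1,2\})=1<h(4)$. Exchanging nodes 3 and 4 gives the same conclusions for $G_2$.

**Without P2.** Let $d=p=3$, $s=2$, $q=1$, with $m_1=e_1$, $m_2=e_2$ and $m_3=(1,1,1)^{\mathsf T}$. Take either $3\to1$ or $3\to2$ as the only edge, with weight one. The empty set does not fit node 3, and each of $\{1\}$ and $\{2\}$ fits it only with coefficient one. Both representations satisfy P1 and P3. Their depths agree but their DAGs differ.

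**Without P3.** Let $d=2$, $p=3$, $s=2$, $q=1$, with $m_1=(1,1,0)^{\mathsf T}$ and $m_2=(1,2,1)^{\mathsf T}$. The vector $m_2-\beta m_1$ is two-sparse exactly when $\beta\in\{1,2\}$. The edge $2\to1$ with either weight satisfies P1 and P2. Peeling aborts and the weight is not identified, but part 2 of Theorem 3 still identifies the DAG.
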